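\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bg}{\boldsymbol g_h}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\hn}[1]{\|#1\|_{C^\nu}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title{Minimax Estimation of Local Treatment Effects with a\\ Continuous Instrument and an Arbitrary First Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a continuous instrument, the local instrumental variable curve is a ratio of the derivatives of two dose-response functions. Zeng, Levis, Lee, Kennedy and Keele estimate the derivatives separately, at rate $n^{-(\gamma-1)/(2\gamma+1)}+\epsilon^{(\gamma-1)/\gamma}$, where $\gamma$ is the smoothness of the two functions and $\epsilon$ is the product of the nuisance errors. We show that the relevant smoothness is that of the curve itself, $\nu$, which in their setting is at least $\gamma-1$ and can be much larger. If the latent treatment threshold has a density bounded above and below, however rough, the minimax rate with black-box nuisance estimates is $n^{-\nu/(2\nu+3)}+\epsilon^{\nu/(\nu+1)}$. We then remove all conditions on the first stage, which may be weak, flat, discontinuous or singular. For $\nu>1/2$, a single estimator attains at every point and for every first stage the minimax error of an oracle that knows the first stage, up to a factor $\sqrt{\log n}$. An honest confidence band has the same width. Finally, for H\"older nuisance functions we reduce $\epsilon$ by a power of $n$, which improves the earlier rate even when $\nu=\gamma-1$.
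\end{abstract}

\section{Introduction}

An instrumental variable (IV) shifts the uptake of a treatment without otherwise affecting the outcome. For a binary instrument, monotonicity identifies the effect among compliers \citep{IA}. For a continuous instrument, it means that each unit has a latent threshold $T$ and is treated once the instrument reaches $T$ \citep{Vyt}. The local IV (LIV) curve $\psi(z)$ is the average effect among units with $T=z$ \citep{HV,KLS}. It equals $\tau'(z)/\delta'(z)$, where $\tau$ and $\delta$ are the dose-response functions of the outcome and the treatment with respect to the instrument. We call $\delta$ the \emph{first stage}.

\citet{KLS} estimate a projection of $\psi$ on a parametric model. \citet{Zeng} give a nonparametric treatment by estimating $\tau'$ and $\delta'$ separately. Suppose the instrument propensity score is $\alpha$-smooth and the regression functions are $\beta$-smooth in $d$ covariates and $\gamma$-smooth in the instrument. Their Theorem~3 gives the rate
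\begin{equation}\label{eq:old}
n^{-\frac{\gamma-1}{2\gamma+1}}+\epsilon^{\frac{\gamma-1}{\gamma}},\qquad \epsilon=n^{-\eta_0},\qquad
\eta_0=\frac1{2+1/\gamma+d/\beta}+\frac1{2+(d+1)/\alpha},
\end{equation}
for each derivative, and hence for $\psi(z_0)$ if $\delta'(z_0)>0$. They exclude weak instruments and prove no lower bound. They also leave open how to estimate the ratio when it is smoother than its two parts. Improving the two derivative estimates cannot settle this, since neither can beat the first term of \eqref{eq:old} \citep{Stone}.

In this paper we estimate the ratio directly. First, suppose that $\psi$ is $\nu$-smooth and that the density of $T$ is of order $\kappa|z-z_0|^q$, with no continuity required. We show that the minimax rate at $z_0$, given nuisance estimates whose errors have product $\epsilon$, is
\begin{equation}\label{eq:new}
(n\kappa^2)^{-\frac{\nu}{2\nu+2q+3}}+(\epsilon/\kappa)^{\frac{\nu}{\nu+q+1}},
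\end{equation}
capped at one (Theorems~\ref{thm:lp} and~\ref{thm:lower}). The setting of \citet{Zeng} has $q=0$, fixed $\kappa$ and $\nu\ge\gamma-1$. Both terms of \eqref{eq:old} improve by a power of $n$ as soon as $\nu>\gamma-1$.

Second, and this is our main result, we let $T$ have any distribution. We define a modulus $\Omega_\delta(z;\sigma,\epsilon)$ and show that, for every $\delta$ and $z$, no estimator has error of smaller order than $\Omega_\delta(z;n^{-1/2},\epsilon)$, even if $\delta$ is known (Theorem~\ref{thm:lower}). For $\nu>1/2$ we construct an estimator that knows neither $\delta$ nor $\epsilon$ and has error of order at most $\Omega_\delta(z;\sqrt{\log n/n},\epsilon)$ simultaneously for all $z$, boundary points included (Theorem~\ref{thm:main}). Given a bound on $\epsilon$, it comes with a finite-sample confidence band of the same width. The logarithm is necessary for a simultaneous guarantee, and the result on the band is false for $\nu<1/2$.

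Third, under the H\"older conditions behind \eqref{eq:old}, with a covariate density bounded above and below, we replace $\eta_0$ by the strictly larger exponent
\begin{equation}\label{eq:eta}
\eta_*=\frac1{1/\gamma+d/\beta}+\frac{\alpha}{d+1},
\end{equation}
up to logarithms (Theorem~\ref{thm:holder}). This applies to $\tau'$ as well as to $\psi$.

Other work on dose-response functions includes doubly robust estimation of $\tau$ and $\tau'$ \citep{KMMS,ZC} and higher-order estimation of $\tau$ \citep{BK,ZLZ}. Weak instruments have recently been studied for parametric marginal treatment effects \citep{Ren}, for averaged ratios of derivatives \citep{CFNQ}, and for nonparametric IV regression \citep{weak}. We know of no earlier minimax result for the LIV curve with a general first stage.

Several of our tools are borrowed. Treating the effect curve as the solution of linear moment equations follows \citet{MST} and \citet{KLS}, and our local polynomial estimator localizes the integration by parts in the latter. Moduli of continuity are due to \citet{DL}; see \citet{AK} for their use in inference and \citet{Gai} for design-dependent rates in regression. Multiscale residual constraints go back to \citet{Nem} and are developed by \citet{DKM} and \citet{GLM}. Test inversion under weak identification goes back to \citet{AR}, and \citet{NR} combine it with smoothness bounds. Our lower bound uses the structure-agnostic formulation of \citet{BKW} and \citet{JS}, with random signs as in \citet{RTLV}. Undersmoothing nuisance estimates on separate samples is an idea of \citet{NeRo}. The main new step is Lemma~\ref{lem:transfer}, which converts an alternative with a different first stage into one with the true first stage.

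Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:lp} studies a local polynomial estimator, and Section~\ref{sec:ms} treats arbitrary first stages. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup \& Notation}

The data are $n\ge3$ independent copies of $(X,Z,A,Y)$, with covariates $X\in\mathbb R^d$, instrument $Z\in[0,1]$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. We write $\PP_n$ for the sample average and $\pi(z\mid x)$ for the conditional density of $Z$. The regressions of $Y$ and $A$ on $(X,Z)$ are $\mu$ and $\lambda$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure.

For $\nu>0$ put $k=\lceil\nu\rceil-1$, and for $f:[0,1]\to\mathbb R$ put
\[
\hn f=\max\Big\{\max_{0\le j\le k}\|f^{(j)}\|_\infty,\ \sup_{t\ne t'}\frac{|f^{(k)}(t)-f^{(k)}(t')|}{|t-t'|^{\nu-k}}\Big\}.
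\]
Fix $L>0$ and $B\ge2$. A function is $\nu$-smooth if this norm, or its usual multivariate analogue, is at most $L$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $\nu,L,B$ and, where these appear, on $q,\alpha,\beta,\gamma,d$. They never depend on $n$, $z_0$, $\kappa$ or the first stage.

\subsection{Identification Assumptions}

\begin{assumption}[Latent threshold model]\label{as:iv}
There are a threshold $T\in[-\infty,\infty]$ and potential outcomes $Y^0,Y^1\in[0,1]$ such that $A=1(Z\ge T)$, $Y=Y^A$, and $Z$ is independent of $(T,Y^0,Y^1)$ given $X$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$1/B\le\pi\le B$.
\end{assumption}

We use the versions $\lambda(x,z)=\PP(T\le z\mid X=x)$ and $\mu(x,z)=\E[Y^0+(Y^1-Y^0)1(T\le z)\mid X=x]$. The dose-response functions are $\tau(z)=\E\mu(X,z)$ and $\delta(z)=\E\lambda(X,z)=\PP(T\le z)$. Thus a first stage is any nondecreasing right-continuous map from $[0,1]$ to $[0,1]$.

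\subsection{Target Causal Estimand}

\begin{assumption}[Smooth LIV curve]\label{as:psi}
$\E[Y^1-Y^0\mid T]=\psi(T)$ on $\{0<T\le1\}$, where $\hn\psi\le L$.
\end{assumption}

If the support of $T$ has gaps, several functions may satisfy this assumption. Our upper bounds hold for each of them, and we regard $\psi$ as part of the specification of a law.

Stieltjes integrals are over $(0,1]$, and $dg=f\,d\delta$ means that $g(z)=g(0)+\int_{(0,z]}f\,d\delta$ for all $z$. Since $\tau(z)=\E Y^0+\E[(Y^1-Y^0)1(T\le z)]$, we have
\begin{equation}\label{eq:id}
d\tau=\psi\,d\delta .
\end{equation}
Unlike the formula $\psi=\tau'/\delta'$, this requires no derivatives and no relevance condition.

\subsection{A Framework for Doubly Robust Estimation}

Let $\hat\pi\in[1/B,B]$ and $\hat\mu,\hat\lambda\in[0,1]$ be estimates from an independent sample. We treat them as fixed and put $\hat\omega=1/\hat\pi$. For a bounded weight $w$, we estimate $\int w\tau$ as in Section~5 of \citet{Zeng}, by
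\begin{equation}\label{eq:dr}
\hat\tau[w]=\PP_n\Big[w(Z)\hat\omega(X,Z)\{Y-\hat\mu(X,Z)\}+\int w(z)\hat\mu(X,z)\,dz\Big].
\end{equation}
Define $\hat\delta[w]$ in the same way from $A$ and $\hat\lambda$. Taking expectations gives
\begin{equation}\label{eq:bias}
\E\hat\tau[w]=\int w\,(\tau+\bias),\qquad \bias(z)=\E\big[\{(\hat\mu-\mu)(1-\pi\hat\omega)\}(X,z)\big].
\end{equation}
Let $r_n(z)$ be the $L_2(\PP_X)$ error of $\hat\pi(z\mid\cdot)$. Let $s_n(z)$ be the larger of the $L_2(\PP_X)$ errors of $\hat\mu(\cdot,z)$ and $\hat\lambda(\cdot,z)$. Then $|\bias|\le Br_ns_n$. We summarize the nuisance errors by
\[
\epsilon_n=\min\big\{\epsilon\ge0:\|(r_ns_n-\epsilon)_+\|_2\le n^{-1/2}\big\}\ \le\ \sup_z r_n(z)\,\sup_z s_n(z).
\]
The variance of $\hat\tau[w]$ is at most $C\|w\|_2^2/n$, so
\begin{equation}\label{eq:lin}
\E\Big|\hat\tau[w]-\int w\tau\Big|+\E\Big|\hat\delta[w]-\int w\delta\Big|\le C\big(n^{-1/2}\|w\|_2+\epsilon_n\|w\|_1\big).
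\end{equation}
One may instead average over the training sample. By the Cauchy--Schwarz inequality, \eqref{eq:lin} then holds with $\epsilon_n$ replaced by the product of the largest root mean squared errors on the support of $w$, which is the quantity used by \citet{Zeng}.

\section{A Local Polynomial Estimator for the LIV Curve}\label{sec:lp}

We begin with a class of first stages for which a closed-form estimator is optimal. Fix $z_0\in[0,1]$.

\begin{assumption}[Instrument strength]\label{as:fs}
For some $\kappa\in(0,1]$ and $q>-1$, $T$ has a density on $(0,1]$ that lies between $\kappa|t-z_0|^q$ and $B\kappa|t-z_0|^q$.
\end{assumption}

A small $\kappa$ describes a weak instrument. If $q>0$, the denominator $\delta'$ vanishes at $z_0$.

Let $I=[a,a+h]\subset[0,1]$ contain $z_0$. Put $K(t)=h^{-2}(t-a)(a+h-t)1_I(t)$, and let $\bg(t)$ have entries $\{(t-z_0)/h\}^j$, $0\le j\le k$. By \eqref{eq:id} and integration by parts,
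\[
Q:=\int K\bg\bg^\top d\delta=-\int(K\bg\bg^\top)'\,\delta,\qquad
R:=\int K\bg\,\psi\,d\delta=-\int(K\bg)'\,\tau .
\]
The vector $Q^{-1}R$ holds the coefficients of a local polynomial fit to $\psi$, weighted by the distribution of $T$. Applying \eqref{eq:dr} entrywise, set $\hat Q=-\hat\delta[(K\bg\bg^\top)']$ and $\hat R=-\hat\tau[(K\bg)']$. The estimator $\hat\psi_h(z_0)$ is the first entry of $\hat Q^{-1}\hat R$, clipped to $[-L,L]$. It is zero if $\hat Q$ is singular.

\begin{lemma}\label{lem:lp}
Suppose \eqref{eq:id} holds with $\hn\psi\le L$, and Assumption~\ref{as:fs} holds. For any estimates $\hat Q,\hat R$ whose entries have errors at most $\Delta$,
\[
|\hat\psi_h(z_0)-\psi(z_0)|\le C\Big(h^\nu+\frac{\Delta}{\kappa h^{q+1}}\Big).
\]
\end{lemma}

For $\sigma>0$ and $\epsilon\ge0$, define
\[
h(\sigma,\epsilon)=\min\Big[1,\ \max\Big\{(\sigma/\kappa)^{\frac2{2\nu+2q+3}},\ (\epsilon/\kappa)^{\frac1{\nu+q+1}}\Big\}\Big].
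\]

\begin{theorem}\label{thm:lp}
Let Assumptions~\ref{as:iv}--\ref{as:fs} hold with $\nu>0$. If $\epsilon\ge\epsilon_n$ and $h=h(n^{-1/2},\epsilon)$, then
\[
\E|\hat\psi_h(z_0)-\psi(z_0)|\le Ch^\nu\le C\Big\{(n\kappa^2)^{-\frac{\nu}{2\nu+2q+3}}+(\epsilon/\kappa)^{\frac{\nu}{\nu+q+1}}\Big\}.
\]
\end{theorem}

The proof uses Assumptions~\ref{as:psi} and~\ref{as:fs} only on $I$. If $\tau$ and $\delta$ are $\gamma$-smooth with $\gamma>1$ and $\delta'(z_0)>0$, both hold near $z_0$ with $\nu=\gamma-1$ and $q=0$. Theorem~\ref{thm:lp} therefore contains \eqref{eq:old} as a special case.

\subsection{Smooth Nuisance Functions}

We next reduce the nuisance term under the smoothness conditions of \citet{Zeng}.

\begin{assumption}[Nuisance smoothness]\label{as:hol}
$X$ takes values in $[0,1]^d$ and has a density between $1/B$ and $B$. The function $\pi$ is $\alpha$-smooth. The functions $\mu$ and $\lambda$ are $\beta$-smooth in $x$ for each $z$, and $\gamma$-smooth in $z$ for each $x$.
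\end{assumption}

Let $\eta_1$ and $\eta_2$ be the two terms of \eqref{eq:eta}, and put $v_n=(\log n)^3/n$. Let $V_1$ and $V_2$ be spaces of piecewise polynomials, of degree $\lceil\max(\alpha,\beta,\gamma)\rceil$ in each variable, on regular grids of boxes in $[0,1]^{d+1}$. For $V_1$ the sides are of order $v_n^{\eta_1/\beta}$ in each covariate and $v_n^{\eta_1/\gamma}$ in $z$. For $V_2$ they are all of order $v_n^{1/(d+1)}$. In both cases the boxes have volume of order $v_n$.

Take two independent training samples of size $n$. On the first, compute $\hat\mu$ and $\hat\lambda$ by least squares over $V_1$. Split the second into $m=\lceil B^2\eta_2\log n\rceil$ folds of size $\lfloor n/m\rfloor$. On fold $l$, with sample average $\PP_{n,l}$, let $\hat\pi_l\in V_2$ solve
\[
\PP_{n,l}\int\hat\pi_l(z\mid X)\phi(X,z)\,dz=\PP_{n,l}\,\phi(X,Z)\qquad\text{for all }\phi\in V_2 .
\]
An estimate is set to zero if its linear system is singular. Finally put
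\[
\hat\omega=\frac1B\sum_{j=0}^m\prod_{l=1}^j\Big(1-\frac{\hat\pi_l}B\Big).
\]
This is the geometric series for $1/\pi$ with independent factors, so it avoids the bias caused by inverting a noisy estimate. We use $\hat\mu$, $\hat\lambda$ and $\hat\omega$ in \eqref{eq:dr} without clipping.

\begin{theorem}\label{thm:holder}
Under Assumptions~\ref{as:iv}--\ref{as:hol}, with these nuisance estimates and all large $n$, the bound of Theorem~\ref{thm:lp} holds for $\epsilon=v_n^{\eta_*}$ and $h=h(n^{-1/2},\epsilon)$. Moreover:
\begin{enumerate}
\item[(a)] If $q\ge0$, it holds with $\gamma=1$ even if $\mu$ and $\lambda$ have no smoothness in $z$.
\item[(b)] Suppose only that Assumptions~\ref{as:pos} and~\ref{as:hol} hold, with $\gamma>1$. Let $\hat\theta$ be the same estimator with $\int w(z)z\,dz$ in place of $\hat\delta[w]$ and $(\nu,\kappa,q)=(\gamma-1,1,0)$. Then
\[
\E|\hat\theta-\tau'(z_0)|\le C\Big(n^{-\frac{\gamma-1}{2\gamma+1}}+v_n^{\eta_*\frac{\gamma-1}\gamma}\Big).
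\]
\end{enumerate}
\end{theorem}

Part (b) improves \eqref{eq:old} by a power of $n$ whenever its second term is of larger order than its first. For example, let $d=6$, $\alpha=\beta=\gamma=2$ and $q=0$, with $\kappa$ fixed. Then \eqref{eq:old} is $n^{-2/11}$. Theorem~\ref{thm:holder} gives $n^{-1/5}$ if $\nu=1$ and $n^{-4/11}$ if $\nu=4$.

\section{A Multiscale Approach for Arbitrary First Stages}\label{sec:ms}

We now drop Assumption~\ref{as:fs} and return to black-box nuisance estimates. The matrix $Q$ may be singular or badly conditioned, and the information about $\psi(z_0)$ may lie at several places and scales. We measure the difficulty of the problem by
\begin{equation}\label{eq:mod}
\Omega_\delta(z_0;\sigma,\epsilon)=\sup\Big\{f(z_0):\ \hn f\le1,\quad dg=f\,d\delta,\quad\big\|(|g|-\epsilon)_+\big\|_2\le\sigma\Big\}.
\end{equation}
The supremum is over pairs $(f,g)$, which we call \emph{feasible}. Changing $\psi$ by $f$ changes $\tau$ by $g$. Nuisance error can hide a change of height $\epsilon$, and sampling noise can hide what remains if its $L_2$ norm is of order $n^{-1/2}$. The modulus is nondecreasing in $\sigma$ and $\epsilon$. Dividing a feasible pair by $M\ge1$ shows that
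\begin{equation}\label{eq:scale}
\Omega_\delta(z_0;M\sigma,M\epsilon)\le M\,\Omega_\delta(z_0;\sigma,\epsilon).
\end{equation}

\begin{prop}[Values of the modulus]\label{prop:mod}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:fs}, $\Omega_\delta(z_0;\sigma,\epsilon)\asymp h(\sigma,\epsilon)^\nu$.
\item[(b)] Suppose $\PP(T=1/2)\ge1/B$, and $T$ otherwise has a density between $1/B$ and $B$ on $(0,1]$. Then $\Omega_\delta(1/2;\sigma,\epsilon)\asymp\min\{1,\sigma^{(2\nu+2)/(2\nu+3)}+\epsilon\}$.
\end{enumerate}
\end{prop}

Part (b) is a fuzzy regression discontinuity design. At the jump, the exponent of $n$ improves from $\nu/(2\nu+3)$ to $(\nu+1)/(2\nu+3)$.

\subsection{The Estimator}

Put $\sigma_n=\sqrt{\log n/n}$ and divide $[0,1]$ into $N=\lceil n/\log n\rceil$ equal bins. Let $\hat\tau$ be the step function equal to $N\hat\tau[1_J]$ on each bin $J$, and define $\hat\delta$ likewise. These functions are too noisy to be compared with a candidate in $L_2$, so we use a weaker norm. With $W_j(a)=[a-2^{-j},a+2^{-j}]\cap[0,1]$, let
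\[
\|\phi\|_{(a)}^2=\sum_{j\ge0}2^j\sup_{I\subset W_j(a)}\Big|\int_I\phi\Big|^2,\qquad\|\phi\|_*=\sup_{a\in[0,1]}\|\phi\|_{(a)},
\]
where $I$ ranges over intervals. By the Cauchy--Schwarz inequality,
$2^{j/2}\int_{W_j}|\phi|\le\sum_{l\ge j}2^{(j-l)/2}\|\phi1_{W_l\setminus W_{l+1}}\|_2$. Young's convolution inequality then gives
\begin{equation}\label{eq:hardy}
\|\phi\|_*\le4\|\phi\|_2 .
\end{equation}
Call $\phi$ \emph{$(\sigma,\epsilon)$-small} if $\phi=\phi_1+\phi_2$ with $\|\phi_1\|_*\le\sigma$ and $\|\phi_2\|_\infty\le\epsilon$.

\begin{lemma}\label{lem:dev}
Let Assumptions~\ref{as:iv} and~\ref{as:pos} hold. There is a constant $C_0$, depending only on $B$, such that with probability at least $1-1/n$ both $\hat\tau-\tau$ and $\hat\delta-\delta$ are $(C_0\sigma_n,B\epsilon_n)$-small.
\end{lemma}

A \emph{candidate} is a triple $(\psi_1,\delta_1,\tau_1)$ in which $\hn{\psi_1}\le L$, $\delta_1$ is a first stage, and $d\tau_1=\psi_1\,d\delta_1$. Its \emph{discrepancy} is the infimum of those $\epsilon$ for which $\hat\tau-\tau_1$ and $\hat\delta-\delta_1$ are both $(C_0\sigma_n,\epsilon)$-small. Our estimator $\hat\psi$ is the first component of a candidate whose discrepancy is within $1/n$ of the infimum over all candidates. The discrepancy is Lipschitz in the $2N$ bin heights, so rounding them to a fine lattice makes this choice measurable. For $\epsilon\ge0$, the band $\mathcal C_\epsilon(z)$ is the smallest closed interval that contains $\psi_1(z)$ for every candidate with discrepancy at most $B\epsilon$.

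The next lemma is deterministic. It bounds the distance between two candidates with different first stages by the modulus for a single first stage. It also passes from the weak norm to $L_2$ with no loss.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\nu>1/2$, and let $(\psi_1,\delta_1,\tau_1)$ and $(\psi_2,\delta_2,\tau_2)$ be candidates. If $\delta_1-\delta_2$ and $\tau_1-\tau_2$ are $(\sigma,\epsilon)$-small, then
\[
|\psi_1(z_0)-\psi_2(z_0)|\le C\,\Omega_{\delta_1}(z_0;\sigma,\epsilon)\qquad\text{for every }z_0\in[0,1].
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:iv}--\ref{as:psi} hold with $\nu>1/2$. Whatever the first stage, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] For all $z\in[0,1]$, \ $|\hat\psi(z)-\psi(z)|\le C\,\Omega_\delta(z;\sigma_n,\epsilon_n)$.
\item[(b)] For all $\epsilon\ge\epsilon_n$ and $z\in[0,1]$, the interval $\mathcal C_\epsilon(z)$ contains $\psi(z)$ and has length at most $C\,\Omega_\delta(z;\sigma_n,\epsilon)$.
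\end{enumerate}
\end{theorem}

The band covers $\psi$ itself, so neither undersmoothing nor bias correction is needed. If $\pi$ is known, one can take $\epsilon=0$.

A known bound $\epsilon\ge\epsilon_n$ also permits adaptation to $\nu$ over any finite set of values above $1/2$. Choose a candidate with discrepancy at most $B\epsilon$, at the largest value for which one exists. Since $\hn f$ is nondecreasing in $\nu$, on the event in the theorem this candidate lies in the band for the true $\nu$.

\section{Minimax Lower Bounds}\label{sec:lower}

Fix a first stage $\delta$, and supply the statistician with the nuisance estimates $\hat\pi=1$, $\hat\mu=1/2$ and $\hat\lambda=\delta$. Let $\mathcal P(\delta,r,s)$ be the set of laws that satisfy Assumptions~\ref{as:iv}--\ref{as:psi}, have first stage $\delta$, and for which these estimates have $\sup_zr_n(z)\le r$ and $\sup_zs_n(z)\le s$. On this set $\epsilon_n\le rs$. An estimator may depend on $\delta$, $r$ and $s$.

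We call $\ell$ a \emph{lower bound over $\mathcal P$} if two statements hold. Every estimator of $\psi(z_0)$ has error at least $\ell$, with probability at least $1/4$, under some law in $\mathcal P$. Every confidence interval for $\psi(z_0)$ with coverage $0.9$ over $\mathcal P$ has length at least $\ell$, with probability at least $1/4$, under some law in $\mathcal P$.

\begin{theorem}\label{thm:lower}
Let $\nu>0$ and $z_0\in[0,1]$.
\begin{enumerate}
\item[(a)] For every first stage $\delta$ and every $\epsilon\in[0,1]$, the quantity $c\,\Omega_\delta(z_0;n^{-1/2},\epsilon)$ is a lower bound over $\mathcal P(\delta,\epsilon,1)$.
\item[(b)] Let $\delta$ satisfy Assumption~\ref{as:fs}. For all $r\in[0,1]$ and $n^{-(\nu+q+1)/(2\nu+2q+3)}\le s\le1$, the quantity $c\,h(n^{-1/2},rs)^\nu$ is a lower bound over $\mathcal P(\delta,r,s)$.
\end{enumerate}
\end{theorem}

By \eqref{eq:scale} and part (a), Theorem~\ref{thm:main} is optimal to within a factor $C\sqrt{\log n}$ for each first stage and each point, given the product of the nuisance errors. By part (b), Theorem~\ref{thm:lp} is optimal up to constants even when the two errors are prescribed separately. For $q=0$ and $\nu\ge\gamma-1$, the condition on $s$ is met by the regression rate $n^{-1/(2+1/\gamma+d/\beta)}$ assumed by \citet{Zeng}.

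The logarithm and the condition on $\nu$ in Theorem~\ref{thm:main} reflect real limits.

\begin{prop}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Let $\delta(z)=z$ and let $n$ be large. Every estimator $\tilde\psi$ satisfies $\|\tilde\psi-\psi\|_\infty\ge c\sup_z\Omega_\delta(z;\sigma_n,0)$, with probability at least $1/4$, under some law in $\mathcal P(\delta,0,1)$.
\item[(b)] Let $\nu<1/2$ and $\delta_0=1_{[1/2,1]}$. Then $\Omega_{\delta_0}(1/2;\sigma_n,0)\le2\sigma_n$. However, consider any interval for $\psi(1/2)$ with coverage $0.9$ over $\bigcup_\delta\mathcal P(\delta,0,1)$. Under some law in $\mathcal P(\delta_0,0,1)$, it has length at least $L(2n)^{-\nu}$ with probability at least $1/4$.
\end{enumerate}
\end{prop}

\section{Discussion}

We have shown that the LIV curve can be estimated at a rate set by its own smoothness and by the location of the compliers. For $\nu>1/2$, not knowing the first stage costs at most a logarithmic factor, however irregular the first stage is.

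The two estimators have different strengths. The local polynomial estimator is explicit, works for all $\nu>0$ and loses no logarithm, but it needs Assumption~\ref{as:fs} and a bandwidth. The multiscale estimator needs neither. It is, however, defined by a nonconvex problem and a conservative constant $C_0$. We have not studied its computation, and we have not evaluated either method on data.

Some theoretical questions also remain. We do not know how much of the factor $\sqrt{\log n}$ is needed at a single point for a general first stage. Nor do we know whether Theorem~\ref{thm:main}(a) extends to $\nu\le1/2$. Finally, Theorem~\ref{thm:lower} assumes no smoothness of the nuisance functions, and we do not claim that $\eta_*$ is optimal under Assumption~\ref{as:hol}. Higher-order estimators \citep{BK,ZLZ} may do better for very rough nuisance functions. Any such gain carries over through Lemma~\ref{lem:lp}. For $q=0$ and fixed $\kappa$, estimates of $\tau$ and $\delta$ with mean absolute error $\epsilon$ at each point yield the rate $\epsilon^{\nu/(\nu+1)}$ for $\psi$.

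\appendix

\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:lp}}

Put $y_0=(z_0-a)/h\in[0,1]$. For a unit vector $u$,
\[
u^\top Qu\ge\kappa h^{q+1}\int_0^1y(1-y)\Big\{\sum_{j=0}^ku_j(y-y_0)^j\Big\}^2|y-y_0|^{\max(q,0)}\,dy .
\]
The integral is positive and continuous in $(u,y_0)$, so it is bounded below. Let $\bv^\top\bg$ be the Taylor polynomial of $\psi$ at $z_0$. Then $\|\bv\|\le C$, the first entry of $\bv$ is $\psi(z_0)$, and $|\psi-\bv^\top\bg|\le Lh^\nu$ on $I$. Also $\int K\,d\delta\le C\kappa h^{q+1}$. Hence
\begin{equation}\label{eq:gram}
\|Q^{-1}\|\le\frac{C}{\kappa h^{q+1}},\qquad\|R-Q\bv\|\le C\kappa h^{\nu+q+1}.
\end{equation}
If $\Delta\le c\kappa h^{q+1}$ with $c$ small, then $\hat Q$ is invertible and $\|\hat Q^{-1}\|\le2\|Q^{-1}\|$. The claim follows from
\[
\hat Q^{-1}\hat R-\bv=\hat Q^{-1}\{(\hat R-R)+(R-Q\bv)+(Q-\hat Q)\bv\}.
\]
Otherwise it holds because the error is at most $2L$. \qed

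\subsection{Proof of Lemma~\ref{lem:dev}}

We treat $\hat\tau$; the argument for $\hat\delta$ is the same. Let $\Pi$ denote averaging over bins, which contracts both $L_2$ and $L_\infty$. By \eqref{eq:bias},
\[
\hat\tau-\tau=\zeta+(\Pi\tau-\tau)+\Pi\bias,\qquad\zeta=\hat\tau-\E\hat\tau .
\]
Since $\tau$ has total variation at most one, $\|\Pi\tau-\tau\|_2\le N^{-1/2}\le\sigma_n$. The bias is the sum of a function bounded by $B\epsilon_n$ and a function with $L_2$ norm at most $Bn^{-1/2}$. By \eqref{eq:hardy}, it remains to show that $\|\zeta\|_*\le C\sigma_n$ with probability at least $1-1/(2n)$.

Write $\hat\tau=n^{-1}\sum_i\xi_i$, where
\[
\xi_i=NU_i1_{\text{bin of }Z_i}+\Pi\hat\mu(X_i,\cdot),\qquad U_i=\hat\omega(X_i,Z_i)\{Y_i-\hat\mu(X_i,Z_i)\},\qquad|U_i|\le B .
\]
Split $\zeta=\zeta_1+\zeta_2$ according to the two terms of $\xi_i$, and fix $a$.

\emph{Expectation.} By \eqref{eq:hardy}, $\E\|\zeta_2\|_{(a)}^2\le C/n$. Let $W$ be an interval made of whole bins. The primitive of $\zeta_1$ on $W$ is piecewise linear, and its value at a bin edge $t$ is $(\PP_n-\PP)[U1(Z\in W,Z\le t)]$. Symmetrize, condition on the data, order the observations by $Z_i$, and apply Doob's inequality to the random signs. This gives
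\[
\E\sup_{I\subset W}\Big|\int_I\zeta_1\Big|^2\le C|W|/n .
\]
So each $j$ with $2^j\le N$ contributes at most $C/n$ to $\E\|\zeta_1\|^2_{(a)}$. If $2^j>N$, then $W_j(a)$ meets at most three bins, on each of which $\E\zeta_1^2\le CN/n$. Such a $j$ contributes at most $C2^{-j}N/n$. Summing over $j$ gives $\E\|\zeta\|_{(a)}\le C\sigma_n$.

\emph{Concentration.} We use the following form of Talagrand's inequality \citep{Bou}. Let $\zeta$ be the average of $n$ independent, identically distributed, centered vectors in a finite-dimensional normed space. Suppose that each has norm at most $M$, and that every linear functional of norm one has variance at most $V$ at each of them. Then with probability at least $1-e^{-x}$,
\[
\|\zeta\|\le2\E\|\zeta\|+C\big(\sqrt{Vx/n}+Mx/n\big).
\]
Apply this to the step functions with the norm $\|\cdot\|_{(a)}$. By \eqref{eq:hardy} we may take $M\le C\sqrt N$. Also by \eqref{eq:hardy}, a functional of norm one is integration against a step function $w$ with $\|w\|_2\le4$. Its value at $\xi_i$ is $U_iw(Z_i)+\int w\hat\mu(X_i,\cdot)$, so we may take $V\le C$. With $x=6\log n$ and a union bound, $\|\zeta\|_{(a')}\le C\sigma_n$ at all multiples $a'$ of $n^{-3}$, with the required probability.

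Finally, let $|a-a'|\le n^{-3}$. Intersecting an interval in $W_j(a)$ with $W_j(a')$ removes length at most $\min(n^{-3},2^{1-j})$. Since $\|\zeta\|_\infty\le Cn$,
\[
\|\zeta\|_{(a)}\le\|\zeta\|_{(a')}+Cn\Big\{\sum_j2^j\min(n^{-3},2^{1-j})^2\Big\}^{1/2}\le\|\zeta\|_{(a')}+Cn^{-1/2}.\tag*{$\square$}
\]

\subsection{A Harnack-Type Inequality}

The proof of Lemma~\ref{lem:transfer} uses a partition adapted to $f=\psi_1-\psi_2$. On each piece, $f$ is either very small or of constant order of magnitude. The following lemma supplies this partition.

\begin{lemma}\label{lem:harnack}
Let $\hn f\le2L$ and $z_0\in[0,1]$. There is a set $S\subset[0,1]$ of at most $C$ points, containing $0$, $z_0$ and $1$, such that with $\rho(t)=\operatorname{dist}(t,S)$,
\begin{equation}\label{eq:harnack}
|f(t')|\le C\{|f(t)|+\rho(t)^\nu\}\qquad\text{whenever }t\in[0,1]\text{ and }|t'-t|\le\rho(t)/2 .
\end{equation}
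\end{lemma}

\begin{proof}
By scaling, assume $\hn f\le1$. Extend $f$ to $\mathbb R$ by its Taylor polynomials of degree $k$ at $0$ and $1$. The H\"older constant of $f^{(k)}$ remains at most one. For each $a\in\{0,z_0,1\}$ we find a set $S_a\ni a$ of at most $k^2+1$ points for which \eqref{eq:harnack} holds at all $t\in\mathbb R$. This suffices. The inequality passes to the union of the three sets, by using at each $t$ the nearest of them. Points outside $[0,1]$ can then be discarded without changing $\rho$ on $[0,1]$.

Let $H=\max_{j\le k}|f^{(j)}(a)|^{1/(\nu-j)}$, with the maximum attained at $j_*$. Taylor's theorem gives
\begin{equation}\label{eq:growth}
|f(t)|\le C(H+|t-a|)^\nu .
\end{equation}
If $H=0$, take $S_a=\{a\}$. Otherwise, for $\vartheta\in(0,1]$ and $|t-a|\le\vartheta H$, it also gives
\[
|f^{(j_*)}(t)-f^{(j_*)}(a)|\le(k\vartheta+\vartheta^{\nu-k})H^{\nu-j_*}.
\]
Fix $\vartheta$ with $k\vartheta+\vartheta^{\nu-k}\le1/2$. On $W=[a-\vartheta H,a+\vartheta H]$, the function $|f^{(j_*)}|$ is then positive and varies by a factor of at most three. By Rolle's theorem, the functions $f,\dots,f^{(j_*)}$ have at most $k^2$ zeros in $W$ altogether. So for some $r\in\{4^{-i}\vartheta H:1\le i\le k^2+1\}$, none of these zeros is at a distance in $(r,4r]$ from $a$. Let $S_a$ consist of $a$ and the zeros within distance $r$ of $a$. For the rest of the proof, $\rho$ is the distance to $S_a$.

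If $|t-a|\ge2r$, then $\rho(t)\ge|t-a|/2\ge cH$, and \eqref{eq:growth} gives $|f(t')|\le C\rho(t)^\nu$.

Suppose $|t-a|<2r$ and $\rho(t)>0$. The interval $U=(t-\rho(t),t+\rho(t))$ lies within $4r$ of $a$, so it is contained in $W$ and contains none of the zeros. For $y\in U$, let $\rho_U(y)$ be the distance from $y$ to the boundary of $U$, and let $U_y$ be the interval with center $y$ and radius $\rho_U(y)/2$. We claim that for each $j\le j_*$, the function $|f^{(j)}|$ varies by a factor of at most $C$ on every $U_y$.

The claim holds for $j=j_*$. Suppose it holds for $j+1$. Since $f^{(j)}$ is monotone and has no zero on $U$, its absolute value decreases from $y$ across one half of $U_y$. Therefore
\[
|f^{(j)}(y)|\ge\tfrac12\rho_U(y)\inf_{U_y}|f^{(j+1)}|\ge c\rho_U(y)|f^{(j+1)}(y)| .
\]
Thus $|(\log|f^{(j)}|)'|\le C/\rho_U$ on $U$, and integrating over $U_y$ proves the claim for $j$. The case $j=0$, $y=t$ gives $|f(t')|\le C|f(t)|$.
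\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Put $f=\psi_1-\psi_2$, $e=\delta_1-\delta_2$ and $g=\tau_1-\tau_2$, so that
\begin{equation}\label{eq:dg}
dg=f\,d\delta_1+\psi_2\,de .
\end{equation}
We will construct $\tilde f$ and $\tilde g$ such that
\begin{equation}\label{eq:goal}
\tilde f(z_0)=f(z_0),\qquad\hn{\tilde f}\le C,\qquad d\tilde g=\tilde f\,d\delta_1,\qquad\|(|\tilde g|-C\epsilon)_+\|_2\le C\sigma .
\end{equation}
Then $\pm(\tilde f,\tilde g)/C$ are feasible in \eqref{eq:mod}, which proves the lemma.

\emph{Step 1: a partition of unity.} Take $S$ and $\rho$ from Lemma~\ref{lem:harnack}. We use a partition of the type introduced by \citet{Whi}. In each component $(a,a+2r)$ of $[0,1]\setminus S$, place knots at $a+r(0.9)^j$ and $a+2r-r(0.9)^j$ for $j\ge0$. Write $t_i$ for a generic knot and $t_{i\pm1}$ for its neighbors. Write $j\preceq i$ if $t_j\le t_i$, whether or not the two knots are in the same component. Let $\ell_i=t_{i+1}-t_i$ and $J_i=[t_{i-1},t_{i+1}]$. For every $t\in J_i$,
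\[
\rho(t)\asymp\ell_i\asymp\ell_{i-1},\qquad|J_i|\le\rho(t)/2 .
\]
Since $S$ has at most $C$ points, $\sum_i\ell_i^\eta\le C_\eta$ for every $\eta>0$.

Let $\chi_i$ be a rescaled copy of a fixed smooth nonincreasing function, equal to one on $[0,t_i]$ and to zero on $[t_{i+1},1]$. Then $b_i=\chi_i-\chi_{i-1}$ is nonnegative and supported in $J_i$, and
\begin{equation}\label{eq:pou}
\sum_ib_i=1_{[0,1]\setminus S},\qquad\chi_i=1_{S\cap[0,t_i]}+\sum_{j\preceq i}b_j .
\end{equation}

\emph{Step 2: local sizes of $e$ and $g$.} Define
\[
m_i=\frac1{\ell_i}\max_{\phi\in\{e,g\}}\sup_{I\subset J_i}\Big|\int_I\phi\Big| .
\]
For an interval $J\subset J_i$, a function $u\in C^1(J)$ and $\phi\in\{e,g\}$, integration by parts gives
\begin{equation}\label{eq:ibp}
\Big|\int_Ju\phi\Big|\le C\ell_im_i\big(\|u\|_\infty+\ell_i\|u'\|_\infty\big).
\end{equation}
Define $m_i'$ like $m_i$, but from the parts of $e$ and $g$ that have $\|\cdot\|_*\le\sigma$. Each $J_i$ lies in some $W_j(a)$ with $a\in S$ and $2^{-j}\asymp\ell_i$, and each pair $(a,j)$ serves at most $C$ knots. Therefore
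\begin{equation}\label{eq:m}
m_i\le C\epsilon+m_i',\qquad\sum_i\ell_i(m_i')^2\le C\sigma^2 .
\end{equation}
Put $\bar\nu=\min(\nu,1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sum}
\sum_i\ell_i^{\bar\nu}m_i\le C\epsilon+C\sigma\Big(\sum_i\ell_i^{2\bar\nu-1}\Big)^{1/2}\le C(\sigma+\epsilon).
\end{equation}
This is the only use of $\nu>1/2$.

\emph{Step 3: smoothing $\psi_2$ away from $S$.} Let $P_i$ be the Taylor polynomial of $\psi_2$ of degree $k$ at $t_i$. Put $p=\sum_ib_iP_i$ off $S$, and $p=\psi_2$ on $S$. Then $|p-\psi_2|\le C\rho^\nu$, so $p$ is continuous and bounded by $C$. On $[t_i,t_{i+1}]$ we have $p=P_{i+1}+\chi_i(P_i-P_{i+1})$. The polynomial $P_i-P_{i+1}$ is bounded there by $C\ell_i^\nu$, so by Markov's inequality its $j$th derivative is bounded by $C\ell_i^{\nu-j}$. Hence
\begin{equation}\label{eq:p}
|p'|\le C\ell_i^{\bar\nu-1},\qquad|p''|\le C\ell_i^{\bar\nu-2}\qquad\text{on }[t_i,t_{i+1}].
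\end{equation}
In particular $p'$ is integrable, and $p$ is absolutely continuous on $[0,1]$.

\emph{Step 4: replacing $(\psi_2-p)\,de$ by multiples of $d\delta_1$.} Let $M_i=\int b_i\,d\delta_1$ and $x_i=\int b_i(\psi_2-p)\,de$. By \eqref{eq:ibp},
\[
\int b_i\,d\delta_2=M_i+\int b_i'e\le M_i+Cm_i .
\]
Both $d\delta_1$ and $d\delta_2$ are nonnegative measures, so $|x_i|\le C\ell_i^\nu(M_i+m_i)$. Put $c_i=x_i/(M_i+m_i)$, with $0/0=0$. Then
\begin{equation}\label{eq:c}
|c_i|\le C\ell_i^\nu,\qquad|x_i-c_iM_i|\le C\ell_i^\nu m_i .
\end{equation}

\emph{Step 5: removing sign changes.} If $f+c_i$ has no zero on $J_i$, put $u_i=f+c_i$. Otherwise let $u_i$ be the constant $M_i^{-1}\int b_i(f+c_i)\,d\delta_1$, or zero if $M_i=0$. In both cases $u_i$ does not change sign on $J_i$, and
\begin{equation}\label{eq:mass}
\int b_iu_i\,d\delta_1=\int b_if\,d\delta_1+c_iM_i .
\end{equation}
In the second case, applying \eqref{eq:harnack} at the zero shows that $|f|\le C\ell_i^\nu$ on $J_i$. So in both cases $|u_i-f|\le C\ell_i^\nu$ on $J_i$, and the $k$th derivative of $u_i-f$ has H\"older constant at most $2L$. Taylor's theorem and Markov's inequality give $|(u_i-f)^{(j)}|\le C\ell_i^{\nu-j}$ on $J_i$ for $j\le k$. By the product rule, $b_i(u_i-f)$ satisfies the same bounds and has $C^\nu$ norm at most $C$.

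Define
\[
\tilde f=f+\sum_ib_i(u_i-f).
\]
At any point, at most two terms of the series or of its derivatives are nonzero. So the series converges uniformly together with its first $k$ derivatives. A H\"older quotient involves at most four terms, so $\hn{\tilde f}\le C$. Moreover $\tilde f=f$ on $S$, which contains $z_0$, and $\tilde f=\sum_ib_iu_i$ off $S$.

\emph{Step 6: bounding $\tilde g$.} Define $\tilde g$ by $\tilde g(0)=g(0)-p(0)e(0)$ and $d\tilde g=\tilde f\,d\delta_1$. Put
\[
a_i=\tilde g(0)+\int_{S\cap(0,t_i]}f\,d\delta_1+\sum_{j\preceq i}\int b_ju_j\,d\delta_1
=\tilde g(0)+\int\chi_if\,d\delta_1+\sum_{j\preceq i}c_jM_j ,
\]
where the second equality uses \eqref{eq:pou} and \eqref{eq:mass}. Now integrate $\chi_i$ against \eqref{eq:dg}, write $\psi_2=(\psi_2-p)+p$, and integrate by parts. Since $\psi_2-p$ vanishes on $S$,
\[
-g(0)-\int\chi_i'g=\int\chi_if\,d\delta_1+\sum_{j\preceq i}x_j-p(0)e(0)-\int(\chi_ip)'e .
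\]
It follows that
\[
a_i=-\int\chi_i'g+\int_{t_i}^{t_{i+1}}(\chi_ip)'e+\sum_{j\preceq i-1}\int_{t_j}^{t_{j+1}}p'e+\sum_{j\preceq i}(c_jM_j-x_j).
\]
By \eqref{eq:ibp} and \eqref{eq:p}, the first two terms are at most $Cm_i$ in absolute value. By \eqref{eq:ibp}, \eqref{eq:p} and \eqref{eq:c}, the $j$th term of each sum is at most $C\ell_j^{\bar\nu}m_j$. So \eqref{eq:sum} gives
\[
|a_i|\le C(m_i+\sigma+\epsilon).
\]

Let $t\in[t_i,t_{i+1}]$. The functions $b_j$ with $j\preceq i-1$ are supported in $(0,t]$, and those after $b_{i+1}$ vanish there. Since $u_i$ and $u_{i+1}$ do not change sign,
\[
\tilde g(t)=a_{i-1}+\vartheta(a_i-a_{i-1})+\vartheta'(a_{i+1}-a_i)\qquad\text{for some }\vartheta,\vartheta'\in[0,1].
\]
Hence $|\tilde g|\le C(\epsilon+\sigma+m'_{i-1}+m'_i+m'_{i+1})$ on $[t_i,t_{i+1}]$. These intervals cover $[0,1]\setminus S$, so \eqref{eq:m} gives the last part of \eqref{eq:goal}. \qed

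\subsection{Embedding a Binary Regression in the IV Model}

The lower bounds must use valid IV models and must account for the joint law of $(A,Y)$. The following construction does this for every first stage.

\begin{lemma}\label{lem:embed}
Let $\delta$ be a first stage and let $dg=f\,d\delta$. Let $u$ be a function on $[0,1]^d$, and suppose $\|u\|_\infty+\|f\|_\infty+\|g\|_\infty\le1/2$. For any conditional density $\pi$, there is a law satisfying Assumption~\ref{as:iv} with uniform $X$, propensity score $\pi$, first stage $\delta$ and LIV curve $f$. Under this law, given $(X,Z)$, the variables $A$ and $Y$ are independent Bernoulli with means $\delta(Z)$ and $1/2+u(X)+g(Z)$.
\end{lemma}

\begin{proof}
Draw $(X,Z)$ as prescribed, and draw $T$ independently with $\PP(T\le z)=\delta(z)$ on $[0,1]$. Given $(X,Z,T)$, let $Y^a$ be Bernoulli with mean $1/2+u(X)+y_a(T)$, independently for $a=0,1$. Here
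\[
y_1(t)=g(t-)+\delta(t)f(t),\qquad y_0(t)=y_1(t)-f(t)\qquad(0<t\le1),
\]
while $y_0=y_1=g(0)$ for $t\le0$ and $y_0=y_1=g(1)$ for $t>1$. These means lie in $[0,1]$, and the LIV curve is $f$. The product rule for functions of bounded variation gives $d(\delta g)=y_1\,d\delta$ and $d\{(1-\delta)g\}=-y_0\,d\delta$. Therefore
\[
\E[y_1(T)1(T\le z)]=\delta(z)g(z),\qquad\E[y_0(T)1(T>z)]=\{1-\delta(z)\}g(z).
\]
So $\PP(Y=1\mid X,Z,A)=1/2+u(X)+g(Z)$.
\end{proof}

We write $P_0$ for the law with $\pi=1$ and $u=f=g=0$.

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:lp}}

If $h=1$, the bound follows from clipping. Otherwise $(nh)^{-1/2}+\epsilon\le2\kappa h^{\nu+q+1}$. The weights that define $\hat Q$ and $\hat R$ are supported in $I$ and bounded by $C/h$. So \eqref{eq:lin} bounds the expected largest entrywise error by $C\{(nh)^{-1/2}+\epsilon\}$. Now apply Lemma~\ref{lem:lp}. \qed

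\subsection{Proof of Theorem~\ref{thm:holder}}

\emph{Step 1: the linear estimates.} Let $\hat F$ be one of $\hat\mu,\hat\lambda,\hat\pi_l$. Let $F$ be its target, $V$ its space and $n'$ its sample size. It solves
\begin{equation}\label{eq:normal}
\int\hat F\phi\,dM=\PP_{n'}[W\phi(X,Z)]\qquad\text{for all }\phi\in V .
\end{equation}
For the regressions, $W$ is $Y$ or $A$, and $M$ is the empirical law of $(X,Z)$. For $\hat\pi_l$, $W=1$, and $M$ is the product of the empirical law of $X$ and Lebesgue measure. Let $\mathcal G$ be the event that, for all these estimates,
\[
\frac{\|\phi\|_2^2}{2B^2}\le\int\phi^2\,dM\le2B^2\|\phi\|_2^2\qquad\text{for all }\phi\in V .
\]
On each box, take a polynomial basis that is orthonormal for Lebesgue measure. The expectation of its Gram matrix under $M$ has eigenvalues in $[B^{-2},B^2]$. Each entry of the matrix is an average of $n'$ independent variables whose size and variance are at most $C/v_n$. Since $n'v_n\ge c(\log n)^2$, Bernstein's inequality and a union bound give $\PP(\mathcal G^c)\le1/n$ for large $n$.

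From now on, condition on $(X,Z)$ in the first training sample and on $X$ in the second, with values in $\mathcal G$. Bars denote conditional means. The right side of \eqref{eq:normal} has mean $\int F\phi\,dM$ and variance at most $B\int\phi^2\,dM/n'$. So $\bar F$ is the $L_2(M)$ projection of $F$ on $V$. This projection acts box by box. It is bounded in the supremum norm, because on $\mathcal G$ a box has $M$-measure at most $Cv_n$, and a polynomial on it satisfies $\|\phi\|_\infty^2\le Cv_n^{-1}\int\phi^2\,dM$. Thus on each box $|\bar F-F|$ is at most $C$ times the best uniform error of polynomial approximation to $F$.

For any $\phi\in L_2$, there is $\phi_*\in V$ with $\int\phi\phi_1=\int\phi_*\phi_1\,dM$ for all $\phi_1\in V$. Taking $\phi_1=\phi_*$ shows that $\int\phi_*^2\,dM\le C\|\phi\|_2^2$. Taking $\phi_1=\hat F$ and using \eqref{eq:normal} gives the first of the bounds
\begin{equation}\label{eq:weak}
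\Var\Big(\int\phi\hat F\Big)\le\frac{C\|\phi\|_2^2}{n'},\qquad\Var\hat F(x,z)\le\frac C{n'v_n}\to0 .
\end{equation}
The second follows, since evaluation at a point is represented on $V$ by a function $\phi$ with $\|\phi\|_2^2\le C/v_n$.

\emph{Step 2: approximation.} Taylor's theorem gives $\|\bar\pi_l-\pi\|_\infty\le Cv_n^{\eta_2}$. On a box $U\times J$ of $V_1$, let $\Pi_x$ and $\Pi_z$ be the Lebesgue projections on polynomials in $x$ and in $z$. Both are bounded in the supremum norm, so
\[
\|\mu-\Pi_x\Pi_z\mu\|_\infty\le\|\mu-\Pi_x\mu\|_\infty+C\|\mu-\Pi_z\mu\|_\infty\le Cv_n^{\eta_1}.
\]
We will need only the consequence
\begin{equation}\label{eq:apx}
\|\bar\mu-\mu\|_\infty\le C,\qquad\sup_z\int|\bar\mu-\mu|(x,z)\,dx\le Cv_n^{\eta_1}.
\end{equation}
For part (a), write $J=(z_1,z_2]$. For $z\in J$, Assumption~\ref{as:iv} gives $|\mu(x,z)-\mu(x,z_1)|\le\PP(T\in J\mid X=x)$. So the polynomial $\Pi_x\mu(\cdot,z_1)$ approximates $\mu$ on the box to within
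\[
Cv_n^{\eta_1}+C|U|^{-1}\PP(X\in U,\ T\in J).
\]
Multiply by $|U|$ and sum over $U$. When $q\ge0$ and $\gamma=1$ we have $\PP(T\in J)\le B|J|\le Cv_n^{\eta_1}$, so \eqref{eq:apx} holds again. Both arguments apply to $\lambda$ as well.

\emph{Step 3: the inverse weight.} Put $G_l=1-\hat\pi_l/B$ and $\vartheta=1-1/(2B^2)$. The $G_l$ are independent, and $0\le1-\pi/B\le1-B^{-2}$. By \eqref{eq:weak} and Step~2, $\E G_l(x,z)^2\le\vartheta^2$ at every point for large $n$. Hence $\E\hat\omega(x,z)^2\le C$. Comparing with $1/\pi=B^{-1}\sum_{j\ge0}(1-\pi/B)^j$ gives
\begin{equation}\label{eq:ombias}
\|\bar\omega-1/\pi\|_\infty\le Cv_n^{\eta_2}\sum_jj\vartheta^{j-1}+B(1-B^{-2})^{m}\le Cv_n^{\eta_2}.
\end{equation}
Next, write
\[
\prod_{l\le j}G_l-\prod_{l\le j}\bar G_l=\sum_{l\le j}\Big(\prod_{i<l}G_i\Big)(G_l-\bar G_l)\prod_{l<i\le j}\bar G_i .
\]
Integrate the $l$th term against $\phi$ and apply \eqref{eq:weak} conditionally on the earlier folds. Its root mean square is at most $C\vartheta^{j-1}\|\phi\|_2\sqrt{\log n/n}$. Summing over $l$ and $j$,
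\begin{equation}\label{eq:omvar}
\Var\Big(\int\phi\hat\omega\Big)\le C\|\phi\|_2^2\,\frac{\log n}n .
\end{equation}

\emph{Step 4: conclusion.} The estimates $\hat\mu$ and $\hat\omega$ are independent and have bounded second moments at each point. So the main sample contributes mean square at most $C\|w\|_2^2/n$ to the error of $\hat\tau[w]$. The rest of the error is $\int w\bias$, with $\bias$ as in \eqref{eq:bias}. Decompose
\[
(\hat\mu-\mu)(1-\pi\hat\omega)=(\hat\mu-\bar\mu)(1-\pi\hat\omega)-(\bar\mu-\mu)\pi(\hat\omega-\bar\omega)+(\bar\mu-\mu)(1-\pi\bar\omega),
\]
and integrate against $w(z)\,dz\,d\PP_X(x)$. By \eqref{eq:weak}, applied given $\hat\omega$, the first term has mean square at most $C\|w\|_2^2/n$. By \eqref{eq:apx} and \eqref{eq:omvar}, the second has mean square at most $Cv_n^{\eta_1}\|w\|_2^2\log n/n\le C\|w\|_2^2/n$. By \eqref{eq:apx} and \eqref{eq:ombias}, the third is at most $Cv_n^{\eta_*}\|w\|_1$ in absolute value.

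The same bounds hold for $\hat\delta[w]$. So \eqref{eq:lin} holds conditionally, on $\mathcal G$, with $v_n^{\eta_*}$ in place of $\epsilon_n$. The proof of Theorem~\ref{thm:lp} now applies. The event $\mathcal G^c$ adds at most $2L/n$ to the risk, and $h^\nu\ge n^{-1/2}$.

For part (b), note that $\|\tau'\|_{C^{\gamma-1}}\le L$, and that \eqref{eq:id} holds with $\psi=\tau'$ and $\delta(z)=z$. Apart from the argument for (a), the proof used the IV model only through \eqref{eq:id}. \qed

\subsection{Proof of Proposition~\ref{prop:mod}}

(a) Let $h=h(\sigma,\epsilon)$. The upper bound is trivial if $h=1$. Otherwise, let $(f,g)$ be feasible. Then $|\int wg|\le\sigma\|w\|_2+\epsilon\|w\|_1$ for every $w$. Form $R$ and $\bv$ from $(f,g)$ in place of $(\psi,\tau)$. We obtain $\|R\|\le C(\sigma h^{-1/2}+\epsilon)\le C\kappa h^{\nu+q+1}$. Now \eqref{eq:gram} gives $|f(z_0)|\le\|\bv\|\le Ch^\nu$.

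For the lower bound, fix a smooth function $\phi$ with $\phi(0)=1$ that is positive on $(-1/2,1/2)$ and zero elsewhere. Put
\[
\phi_1(t)=\phi\Big(\frac{t-z_0}h\Big),\qquad\phi_2(t)=\Big(\frac{t-z_0}h\Big)^2\phi_1(t),\qquad a=\frac{\int\phi_1\,d\delta}{\int\phi_2\,d\delta}.
\]
At least one half of the support of $\phi_1$ lies in $[0,1]$, so $a\le C$. Let $f=ch^\nu(\phi_1-a\phi_2)$, and define $g$ by $g(0)=0$ and $dg=f\,d\delta$. Since $\int f\,d\delta=0$, the function $g$ vanishes farther than $h/2$ from $z_0$. For small $c$,
\begin{equation}\label{eq:bump}
\hn f\le1,\qquad f(z_0)=ch^\nu,\qquad\|g\|_\infty\le\kappa h^{\nu+q+1}.
\end{equation}
By the definition of $h$, either $\|g\|_\infty\le\epsilon$ or $\|g\|_2\le\kappa h^{\nu+q+3/2}\le\sigma$. So $(f,g)$ is feasible.

(b) Let $z_0=1/2$, and define $h=h(\sigma,\epsilon)$ with $\kappa=1$ and $q=0$. We must show that the modulus is of order $h^{\nu+1}$. In the construction above we now have $a\le C/h$. The function $f=ch^{\nu+1}(\phi_1-a\phi_2)$ has $\hn f\le1$ and $\|g\|_\infty\le h^{\nu+1}$, which gives the lower bound.

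For the upper bound, let $h<1$ and let $(f,g)$ be feasible. Apply the argument of (a) on $[z_0,z_0+h/2]$, where $K$ vanishes at the atom. It bounds the rescaled Taylor coefficients of $f$ by $Ch^\nu$, so $|f|\le Ch^\nu$ within distance $h$ of $z_0$. Also $|\int\phi_1f\,d\delta|=|\int\phi_1'g|\le Ch^{\nu+1}$. The density contributes at most $Ch^{\nu+1}$ to the integral on the left. Hence $\PP(T=z_0)|f(z_0)|\le Ch^{\nu+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event of Lemma~\ref{lem:dev}. By \eqref{eq:id}, the triple $(\psi,\delta,\tau)$ is a candidate, and its discrepancy is at most $B\epsilon_n$. This proves coverage. It also shows that the candidate defining $\hat\psi$ has discrepancy at most $B\epsilon_n+1/n$.

Let $\epsilon\ge\epsilon_n$, and let $(\psi_2,\delta_2,\tau_2)$ be any candidate with discrepancy at most $B\epsilon+1/n$. Then $\tau-\tau_2$ and $\delta-\delta_2$ are $(2C_0\sigma_n,2B\epsilon+2/n)$-small. By \eqref{eq:hardy}, they are also $(2C_0\sigma_n+8/n,2B\epsilon)$-small. Lemma~\ref{lem:transfer} and \eqref{eq:scale} give
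\[
|\psi(z)-\psi_2(z)|\le C\,\Omega_\delta(z;\sigma_n,\epsilon)\qquad\text{for all }z\in[0,1].
\]
Both parts of the theorem follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r\in[0,1]$ and $s\in(0,1]$. Let $(f,g)$ be feasible for $(\sigma,\epsilon)=(n^{-1/2},rs)$, with $f(z_0)\ge0$ and $\|g\|_\infty\le3s$. We first show that $cf(z_0)$ is a lower bound over $\mathcal P(\delta,r,s)$.

Let $\bar g$ be $g$ clipped to $[-rs,rs]$, and subtract the constant $\int\bar g$ from both $g$ and $\bar g$. We still have $dg=f\,d\delta$, and now
\[
\int\bar g=0,\qquad\|\bar g\|_\infty\le2rs,\qquad\|g\|_\infty\le4s,\qquad\|g-\bar g\|_2\le n^{-1/2}.
\]
Divide $[0,1]^d$ into $2n^2$ cells of equal volume, and let $\xi(x)\in\{-1,1\}$ be constant on each cell. Put $\vartheta=\min(1/5,\sqrt L)$. Let $P_\xi$ be the law given by Lemma~\ref{lem:embed} for the pair $\vartheta^2(f,g)$, with
\[
\pi(z\mid x)=1+\vartheta\xi(x)\bar g(z)/s,\qquad u(x)=-\vartheta s\,\xi(x).
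\]
This $\pi$ integrates to one. Also $|\pi-1|\le2r/5$, $|\mu-1/2|\le s$ and $\lambda=\delta$. So $P_0$ and all the $P_\xi$ belong to $\mathcal P(\delta,r,s)$. The target is $0$ under $P_0$ and $\vartheta^2f(z_0)$ under each $P_\xi$.

With $Y'=2Y-1$, the likelihood ratio of one observation under $P_\xi$ and $P_0$ is
\[
\{1+\vartheta\xi(X)\bar g(Z)/s\}\big[1+2Y'\{\vartheta^2g(Z)-\vartheta s\,\xi(X)\}\big].
\]
Give the cells independent fair signs. The average of this ratio is $1+2\vartheta^2Y'(g-\bar g)(Z)$, which defines a law $\bar P$ with $\chi^2(\bar P,P_0)\le4\vartheta^4/n$. In total variation, therefore,
\[
\mathrm{TV}(\bar P^n,P_0^n)\le\tfrac12\big(e^{4\vartheta^4}-1\big)^{1/2}\le\tfrac14 .
\]
The mixture $\E_\xi P_\xi^n$ and the product $\bar P^n$ have the same covariate distribution. They agree conditionally on covariates that fall in distinct cells, an event of probability at least $3/4$. Hence $\mathrm{TV}(\E_\xi P_\xi^n,P_0^n)\le1/2$.

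Every test between these two laws has error probabilities with sum at least $1/2$. So every estimator has error at least $\vartheta^2f(z_0)/2$, with probability at least $1/4$, under $P_0$ or some $P_\xi$. Under $P_0$, an interval with coverage $0.9$ contains $0$ with probability at least $0.9$, and contains $\vartheta^2f(z_0)$ with probability at least $0.4$. It thus contains both with probability at least $0.3$. This proves the claim.

For part (a), take $r=\epsilon$ and $s=1$. Every feasible $g$ has $\inf|g|\le\epsilon+n^{-1/2}\le2$ and total variation at most one, so $\|g\|_\infty\le3$. Choose a pair whose value $f(z_0)$ is at least half the modulus.

For part (b), use the pair in \eqref{eq:bump} with $h=h(n^{-1/2},rs)$. Since $\kappa\le1$,
\[
\|g\|_\infty\le\kappa h^{\nu+q+1}\le\max\big\{rs,\ n^{-(\nu+q+1)/(2\nu+2q+3)}\big\}\le s.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:sharp}}

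(a) Assumption~\ref{as:fs} holds at every point with $\kappa=1$ and $q=0$. By Proposition~\ref{prop:mod}, $\Omega_\delta(z;\sigma_n,0)\asymp h^\nu$ uniformly in $z$, where $h=\sigma_n^{2/(2\nu+3)}$. Take the pairs in \eqref{eq:bump} centered at $(j-1/2)h$, for $1\le j\le M=\lfloor1/h\rfloor$. Multiply them by a small constant $\vartheta$, and apply Lemma~\ref{lem:embed} with $\pi=1$ and $u=0$. The resulting LIV curves are at least $c\vartheta h^\nu$ apart in the supremum norm. Each sample law has Kullback--Leibler divergence from $P_0^n$ at most $4n\vartheta^2h^{2\nu+3}=4\vartheta^2\log n$. By Fano's inequality, any rule for identifying $j$ has average error probability at least
\[
1-\frac{4\vartheta^2\log n+\log2}{\log M}.
\]
Since $\log M\ge c\log n$ for large $n$, this is at least $1/4$ when $\vartheta$ is small.

(b) If $dg=f\,d\delta_0$, then $g$ is constant on each half of $[0,1]$ and jumps by $f(1/2)$. So $|f(1/2)|\le2\|g\|_2$, which bounds the modulus.

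Let $X$ and $Z$ be uniform and let $Y^0=Y^1$ be a fair coin, with the three mutually independent. Under the first law, $T=1/2$ and $\psi=0$. Under the second, $T=t_1=1/2+1/(2n)$ and $\psi(t)=L|t-t_1|^\nu$. Both satisfy Assumptions~\ref{as:iv}--\ref{as:psi}. The two samples can be coupled to agree unless some $Z_i$ lies in $[1/2,t_1)$, so their total variation distance is at most $1/2$. As in the preceding proof, under the first law the interval contains both $0$ and $L(2n)^{-\nu}$ with probability at least $0.3$. \qed

\end{document}
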